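# The Third Side of the Catapult Triangle: Centered ReLU Networks at Finite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study networks that are centered by subtracting a frozen copy of their initialization and then divided by a feature learning strength $\gamma$. Under cross-entropy loss, Atanasov et al. (2024) found a "catapult triangle" of learning rates, $\gamma^2\lesssim\eta\lesssim\gamma$, in which the loss spikes and then recovers. We ask whether a network of finite width $N$ can recover everywhere in this region. We show that it cannot, for bias-free ReLU networks with one hidden layer, trained online with noisy binary labels on inputs spread over the sphere $S^d$. The triangle has a third side,

$$\eta\asymp N^{(d+3)/6}\,\gamma^{2+d/3},$$

which meets the top edge at the NTK parameterization $\gamma=N^{-1/2}$. Beyond it, the expected test loss of SGD stays above an explicit floor forever, regardless of warmup or weight decay. Inside it, sufficiently flat near-optimal solutions exist. The cause is the frozen copy: the network must keep reproducing its own random initial function, and we determine the cost of doing so up to constants. With the neuron directions frozen and a small weight decay, SGD from random initialization attains the floor up to constants.

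## 1 Introduction

In the maximal update parameterization ($\mu$P; Yang & Hu, 2021), the strength of feature learning is set by an output scale $1/\gamma$. Small $\gamma$ gives lazy training (Chizat et al., 2019). To keep the initial output from blowing up in this limit, one usually *centers* the network by subtracting a frozen copy of it. In the linearized dynamics this has no further effect.

Atanasov et al. (2024) mapped the $\gamma$-$\eta$ plane of centered networks trained online. At small $\gamma$, linearized training is stable for $\eta\lesssim\gamma^2$, yet cross-entropy training does not diverge until $\eta\sim\gamma$. They identify the region in between with the catapult effect of Lewkowycz et al. (2020), in which the network is thrown to a flatter part of the landscape and settles there. In their portrait this region is independent of width and extends to $\gamma=0$.

Their two solvable models disagree in this region. The two-parameter model, whose uncentered output starts at zero, eventually converges. The one-parameter model, which needs a frozen copy, keeps oscillating. A random network has an uncentered output of size $N^{-1/2}$, so it lies between the two. This raises our question: **where in the triangle does the catapult have a place to land?**

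Unless stated otherwise, we consider one hidden layer of bias-free ReLU units, a fixed input dimension, an input density bounded above and below on $S^d$, and binary labels that are noisy at every input. Our contributions are the following.

- For $\eta\le c\gamma$, one SGD step from *any* point of parameter space leaves an expected test loss of at least a constant times
$$\mathcal E=\min\left\{\frac{\eta}{\gamma^2},\ \frac1{\gamma\sqrt N}\Big(\frac\eta\gamma\Big)^{3/(d+3)}\right\}.\tag{1}$$
From a suitable starting point, plain SGD holds an average loss of order $1+\mathcal E$ for a number of steps of order $\gamma/\eta$ (Theorem 1).
- We find the Gauss-Newton sharpness of the flattest near-optimal solution, up to constants, for all $\gamma$ outside a constant-factor window around $N^{-1/2}$. It gives the same third side (Theorem 2).
- For uniform inputs in high dimension and polynomial width, almost no flattening is possible once $\gamma$ is polylogarithmically below $N^{-1/2}$. The trace of the tangent kernel can then fall only to $\sqrt{2/\pi}\approx0.80$ of its initial value (Theorem 3).
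- With frozen neuron directions and weight decay $(\eta/\gamma)^2$ per step, the long-run loss from random initialization is of order $1+\mathcal E$ for all $\eta\le c\gamma$ (Theorem 6).

The lower bound applies to plain SGD on the full network. We do not prove that plain SGD on the full network, started at random, finds the flat solutions when they exist.

### 1.1 Related Works

Agarwala et al. (2020) swept learning rate against softmax temperature in uncentered networks. Rigorous accounts of catapults and related flattening mostly concern small or quadratic models on fixed data (Ahn et al., 2023; Meltzer & Liu, 2023; Gess & Heydecker, 2026; Nguyen et al., 2026). Logistic regression with very large steps converges on separable data (Wu et al., 2024), where it reduces to the perceptron (Tyurin, 2024), and can cycle otherwise (Meng et al., 2024). To our knowledge, no earlier work derives a phase boundary caused by centering.

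Stability is known to bound a weighted path norm of shallow ReLU networks (Mulayoff et al., 2021; Nacson et al., 2023; Wu & Su, 2023). We use this connection and add two things. One is a version that requires neither a minimum nor a linearization. The other is a sharp estimate of the path norm needed to approximate a *random* network. That estimate uses the ReLU spectrum (Bach, 2017) and Maurey's covering argument (Pisier, 1981), in the spirit of Carl & Pajor (1988). The exponent $\frac12+\frac3{2d}$ at the lower corner of our triangle is the metric entropy exponent of Siegel & Xu (2024).

## 2 Setup and Notation

Inputs lie on $S^d\subset\mathbb R^D$, with $D=d+1\ge2$. Their law $\mu$ has a density between $\rho$ and $1/\rho$ with respect to the uniform probability measure $\tau$. Labels $y\in\{0,1\}$ satisfy $\delta\le\mathbb P(y=1\mid x)\le1-\delta$. Here $\rho,\delta>0$. Function norms $\|\cdot\|_s$ and inner products refer to $\tau$.

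Write $\phi_w(x)=\max(w\cdot x,0)$, with derivative $0$ at the kink. The network and its centered output are

$$f(x;\theta)=\sum_{j=1}^Na_j\phi_{w_j}(x),\qquad \tilde f=\frac{f-f_0}{\gamma},\qquad f_0=f(\cdot\,;\theta_0),\qquad\theta_0\sim\mathcal N(0,I/N).$$

This is the $\mu$P network of Atanasov et al., with weights divided by $\sqrt N$ so that the learning rate is $\eta$. Its *mass*, or path norm, is $M(\theta)=\sum_j|a_j||w_j|$. We write $u_j$ for the initial direction of $w_j$.

Let $\ell(z,y)=\log(1+e^z)-yz$ and $R(F)=\mathbb E\,\ell(F(x),y)$. The test loss is $\mathcal L(\theta)=R(\tilde f)$, so $\mathcal L(\theta_0)=\log2$. Let $\mathcal L_*$ be the infimum of $R$ over all finite linear combinations of the $\phi_w$.

Set $h=\eta/\gamma$. A step of online SGD with batch size $B$ and weight decay $\omega\in[0,1]$ is

$$\theta'=\frac1{\sqrt{1+\omega}}\Big(\theta+\frac hB\sum_{i=1}^Br_i\nabla f(x_i;\theta)\Big),\qquad r_i=y_i-\operatorname{sigmoid}(\tilde f(x_i)).$$

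*Plain SGD* means $\omega=0$.

Fix a failure probability $\nu>0$. Positive constants $c,C$ depend only on $d,\rho,\delta,B,\nu$ and may change from line to line. Constants $c_\varepsilon,C_\varepsilon$ may also depend on $\varepsilon$ and the task. Statements about the initialization hold for each fixed $(N,\gamma,\eta)$.

### 2.1 Why Noisy Labels?

On separable data, a network can lower both its loss and its curvature by making its logits large. Label noise rules this out, as do the soft targets in the toy models of Atanasov et al. Directly from the formula for $\ell$,

$$R(F)\ge\delta\rho\,\|F\|_1,\qquad |R(F)-R(F')|\le\rho^{-1}\|F-F'\|_1.\tag{2}$$

So a network with bounded loss has $\|f-f_0\|_1=O(\gamma)$, however far its weights have moved. All of our results concern the loss. They do not rule out good accuracy beyond the third side.

## 3 Main Results

### 3.1 Phase Portrait of $\eta$ with $\gamma$ and $N$

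**The test loss has a floor.** Recall $\mathcal E$ from (1).

**Theorem 1.** *Let $N\ge C$ and $\eta\le c\gamma$. With probability at least $1-\nu$ over $\theta_0$, the following hold.*

*(a) For every $\theta$ and every $\omega\in[0,1]$, one SGD step from $\theta$ satisfies*
$$\mathbb P\big(\mathcal L(\theta')\ge c\,\mathcal E\big)\ge c .$$

*(b) Given $\varepsilon>0$ with $N\ge C_\varepsilon$, there is a point $\theta^*$ such that the iterates $\theta^*_t$ of plain SGD started there, with the same frozen copy $f_0$, satisfy*
$$\frac1T\sum_{t<T}\mathbb E\,\mathcal L(\theta^*_t)\le\mathcal L_*+\varepsilon+C_\varepsilon h+C\mathcal E,\qquad T=\Big\lfloor\frac1{5h}\Big\rfloor .$$

The proof is in Appendix B. Since (a) holds from every point, it applies to each step taken at learning rate $\eta$, whatever came before. At a constant learning rate, the martingale strong law then shows that almost surely a positive fraction of all iterates have loss at least $c\mathcal E$.

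**The triangle is bounded.** For $\eta\le\gamma$, we have $\mathcal E\le1$ exactly when $\eta$ is at most

$$\eta_{\max}=\min\Big\{\gamma,\ \max\big\{\gamma^2,\ N^{(d+3)/6}\gamma^{2+d/3}\big\}\Big\}.\tag{3}$$

Table 1 lists the three regimes. The corners of the triangle are at $\gamma=1$, at $\gamma=N^{-1/2}$, and at $\gamma=N^{-1/2-3/(2d)}$.

| Range of $\gamma$ | $\eta_{\max}$ | Part of $\gamma^2\ll\eta\ll\gamma$ with a landing site |
|---|---|---|
| $\gamma\ll N^{-1/2-3/(2d)}$ | $\gamma^2$ | none |
| $N^{-1/2-3/(2d)}\ll\gamma\ll N^{-1/2}$ | $N^{(d+3)/6}\gamma^{2+d/3}$ | below the third side |
| $\gamma\gg N^{-1/2}$ | $\gamma$ | all |

*Table 1: The largest learning rate compatible with a low test loss.*

### 3.2 Hessian Scaling

**The flattest solution gives the same boundary.** Atanasov et al. obtain maximal learning rates from the sharpness at a solution. We use the Gauss-Newton part of the Hessian,
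$$\mathcal G(\theta)=\gamma^{-2}\,\mathbb E_\mu\big[\ell''(\tilde f)\,\nabla f\,\nabla f^\top\big].$$

**Theorem 2.** *Suppose $\varepsilon>0$ and $\mathcal L_*+\varepsilon<\log2$. Let $N\ge C_\varepsilon$ and $\gamma\sqrt N\notin[c_\varepsilon,C_\varepsilon]$. With probability at least $1-\nu$,*
$$\frac{c_\varepsilon}{\eta_{\max}}\le\inf\big\{\lambda_{\max}(\mathcal G(\theta)):\mathcal L(\theta)\le\mathcal L_*+\varepsilon\big\}\le\frac{C_\varepsilon}{\eta_{\max}}.$$

For $\gamma\gg1$ this recovers their ultra-rich scaling $\gamma^{2/L}$ at depth $L=2$.

**In high dimension, little flattening is possible below NTK scaling.** The slope $2+d/3$ grows with the dimension, but the constants above depend on $d$. The next result lets the dimension grow. It concerns the trace $K(\theta)=\mathbb E_\mu|\nabla f(x;\theta)|^2$ of the tangent kernel.

**Theorem 3.** *Let $\mu=\tau$. Fix $\delta$, $q>0$ and an even integer $l>4q$. Let $D,N\to\infty$ with $N\le D^q$ and $\gamma\le N^{-1/2}(\log D)^{-l}$. Then, in probability,*
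$$\frac{\inf\{K(\theta):\mathcal L(\theta)\le\log2\}}{K(\theta_0)}\longrightarrow\sqrt{2/\pi}.$$

The limit is attained by rescaling the initial neurons without changing the function.

**At fixed width, sharpness grows as $\gamma^{-2}$ at every depth.** For deep networks we have the following coarser bound. Its proof is an AM-GM argument of the kind used by Mulayoff & Michaeli (2020) and Wen et al. (2023).

**Proposition 4.** *Consider a centered bias-free ReLU network with $L\ge2$ weight matrices. Suppose $m>0$ is a median of $|f_0|$ under $\mu$, and let $\gamma\le\delta m/8$. Every $\theta$ with $\mathcal L(\theta)\le\log2$ satisfies $\operatorname{tr}\mathcal G(\theta)\ge c\,m^{2-2/L}\gamma^{-2}$.*

For a fixed network, the stability condition $\eta\lambda_{\max}(\mathcal G)\le2$ therefore forces $\eta=O(\gamma^2)$ as $\gamma\to0$. The results of this subsection are proved in Appendix C.

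### 3.3 Comparing Two Ways of Centering

A network can also be centered by initializing its neurons in pairs $(a,w)$ and $(-a,w)$ and training both (Chizat et al., 2019; Zhang et al., 2020). This has the same infinite-width lazy limit as the frozen copy, but now $f_0=0$. Our proofs then give Theorem 1(b) with $\mathcal E=0$, and Theorem 2 with $\eta_{\max}=\gamma$ for every $\gamma$. The two methods thus have different landscapes at finite width, and only the frozen copy produces a third side.

## 4 A Simple Model Explaining the Third Side

### 4.1 The Cost of the Frozen Copy

A noisy label moves $f$ by an amount of at least order $hM$, so the network needs a small mass. By (2), it must also stay close to $f_0$. The best compromise is described by

$$\kappa(h)=\min\{h,\ N^{-1/2}h^{3/(d+3)}\},\qquad\text{so that}\qquad\mathcal E=\kappa(h)/\gamma .$$

**Lemma 5.** *Let $N\ge C$ and $h\in(0,1]$. With probability at least $1-\nu$:*

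*(a) Every finite combination $g=\sum_i\xi_i\phi_{v_i}$ with unit vectors $v_i$ satisfies $\|g-f_0\|_1+h|\xi|_1\ge c\,\kappa(h)$.*

*(b) Some combination $g=\sum_{j\le N}\xi_j\phi_{u_j}$ of the initial features satisfies $\|g-f_0\|_1+h|\xi|_1\le C\kappa(h)$.*

The proof is in Appendix A. For intuition, group the neuron directions into $n^d$ cells of diameter $1/n$. Within each cell the random signs cancel down to a square root, which leaves a total mass of $\sqrt{n^d/N}$. The detail of $f_0$ finer than $1/n$ has size $N^{-1/2}n^{-3/2}$. Balancing this against $h\sqrt{n^d/N}$ gives the second term of $\kappa$. Once $n^d$ reaches $N$, nothing cancels, which gives the first.

### 4.2 Landing from Random Initialization

We now freeze the direction of each neuron and train only its length and its readout:

$$f(x)=\sum_{j=1}^Na_jb_j\,\phi_{u_j}(x),\qquad b_j(0)=|w_j(0)|.\tag{4}$$

This model has the same $f_0$ as the full network. It consists of $N$ copies of the two-parameter model of Atanasov et al., coupled through the data. We add weight decay $\omega=h^2$, which vanishes deep inside the triangle.

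**Theorem 6.** *Train (4) from its random initialization with $\eta\le c\gamma$ and $\omega=h^2$. Let $\varepsilon>0$, $N\ge C_\varepsilon$ and $\bar{\mathcal L}_T=T^{-1}\sum_{t<T}\mathbb E\,\mathcal L(\theta_t)$. With probability at least $1-\nu$,*
$$c\,(1+\mathcal E)\le\liminf_{T\to\infty}\bar{\mathcal L}_T\le\limsup_{T\to\infty}\bar{\mathcal L}_T\le\mathcal L_*+\varepsilon+C_\varepsilon h+C\mathcal E .$$

In particular, the long-run loss tends to $\mathcal L_*$ if $N\to\infty$ and $\eta/\eta_{\max}\to0$. It diverges if $\eta/\eta_{\max}\to\infty$.

For the full network, we obtain a matching dynamical bound along the top edge of the triangle.

**Proposition 7.** *Train the full network from $\theta_0$ with $h\le1$ and $\omega=h^2$. With probability at least $1-\nu$, $\limsup_T\bar{\mathcal L}_T\le\log2+C/(\gamma\sqrt N)$.*

Together with Theorem 1(a), this shows that for a small fixed $h$ the long-run loss is of order $1+(\gamma\sqrt N)^{-1}$. Both results are proved in Appendix D.

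## 5 Conclusion

Subtracting a frozen copy gives the network a second target, its own initial function. Fitting that target is free while the weights stay near initialization, but it limits how far a catapult can flatten the network. For shallow ReLU networks with noisy labels, this closes the catapult triangle along a line that depends on the width and the input dimension.

Two questions remain open. The first is whether plain SGD on the full network reaches the floor from random initialization. The second is where the third side lies in deep networks, for which we have only Proposition 4.

## A Compressing a Random Network

In this appendix, $a_j,w_j$ are the initial weights. Whenever several events are used together, we divide the failure probability $\nu$ among them.

We use the following facts (Bach, 2017, Appendix D). The spherical harmonics of degree $l\ge1$ form a space of dimension $k_l\asymp l^{d-1}$. For a harmonic $Y$ of degree $l$ and a unit vector $v$,

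$$\langle\phi_v,Y\rangle=\alpha_lY(v).\tag{5}$$

Here $\alpha_0=\int\phi_v\,d\tau>0$, $\alpha_l=0$ for odd $l\ge3$, and $|\alpha_l|\asymp l^{-(d+3)/2}$ for even $l\ge2$.

### A.1 Proof of Lemma 5(a)

Fix an integer $n\ge1$. Let $V$ be the span of the harmonics of even degree in $[2n,4n]$, and let $P$ be the orthogonal projection onto $V$. Put $k=\dim V\asymp n^d$ and $\lambda=n^{-(d+3)}$. By (5) and the addition formula, $\|P\phi_v\|_2^2\asymp k\lambda$ for unit $v$. The element $Z_v\in V$ that represents evaluation at $v$ has $\|Z_v\|_2^2=k$.

**Step 1: a good approximation puts $Pf_0$ in a small polytope.** Let $\mathcal X$ be a $1/(8n)$-net of the sphere in geodesic distance, with $|\mathcal X|\le Ck$. On each great circle, any $Y\in V$ is a trigonometric polynomial of degree at most $4n$. Bernstein's inequality bounds its derivative by $4n\|Y\|_\infty$, so $\|Y\|_\infty\le2\max_{\mathcal X}|Y|$. By (5), the function $v\mapsto\langle Y,\phi_v\rangle$ also lies in $V$. Hence, for all $Y\in V$,

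$$|\langle Y,f_0\rangle|\le2|\xi|_1\max_{v\in\mathcal X}|\langle Y,P\phi_v\rangle|+2\|g-f_0\|_1\max_{v\in\mathcal X}|\langle Y,Z_v\rangle|.$$

Let $\mathcal C$ be the convex hull of the unit vectors $\pm P\phi_v/\|P\phi_v\|_2$ and $\pm Z_v/\|Z_v\|_2$ for $v\in\mathcal X$. It is deterministic and has $J\le Ck$ vertices. By the separating hyperplane theorem,

$$Pf_0\in C\sqrt k\,\big(\sqrt\lambda\,|\xi|_1+\|g-f_0\|_1\big)\,\mathcal C.\tag{6}$$

**Step 2: the polytope has a small cover.** A point of $\mathcal C$ is the mean of a random vertex. The average of $k$ independent copies of that vertex has mean squared error at most $1/k$. There are at most $2^{J+k}$ such averages, so $\mathcal C$ is covered by $e^{Ck}$ balls of radius $k^{-1/2}$.

**Step 3: $Pf_0$ avoids the cover.** Given the $w_j$, the vector $Pf_0$ is a centered Gaussian with covariance $\Sigma/N$, where
$$\Sigma=\sum_j|w_j|^2\,P\phi_{u_j}\otimes P\phi_{u_j}.$$
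By (5), $\mathbb E\Sigma\succeq c_0\lambda I$ for some $c_0>0$. Independence gives $\mathbb E\|\Sigma-\mathbb E\Sigma\|_F^2\le C(k\lambda)^2/N$.

By the Hoffman-Wielandt inequality, the number of eigenvalues of $\Sigma$ below $c_0\lambda/2$ is at most $C\|\Sigma-\mathbb E\Sigma\|_F^2/\lambda^2$. So with probability at least $1-Ck/N$, at least $k/2$ eigenvalues are at least $c_0\lambda/2$.

On this event, project onto $\lceil k/2\rceil$ of the corresponding eigenvectors and bound the Gaussian density by its maximum. For small $s$, any ball of radius $s\sqrt{k\lambda/N}$ then has probability at most $(Cs)^{k/2}$. With Step 2, this gives

$$\mathbb P\Big(Pf_0\in sk\sqrt{\lambda/N}\;\mathcal C\Big)\le Ck/N+e^{Ck}(Cs)^{k/2}.$$

The right side is at most $\nu/2$ if $s$ is a small constant and $n\le c_1N^{1/d}$ for a small constant $c_1$. Outside this event, (6) gives, simultaneously for all $g$,

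$$\|g-f_0\|_1+n^{-(d+3)/2}|\xi|_1\ge cN^{-1/2}n^{-3/2}.\tag{7}$$

**Step 4: choice of $n$.** Take $n=\min\{\lceil h^{-2/(d+3)}\rceil,\lfloor c_1N^{1/d}\rfloor\}$, which is at least $1$ for $N\ge C$. If the first term attains the minimum, then $n^{-(d+3)/2}\le h$, and (7) gives the lower bound $cN^{-1/2}h^{3/(d+3)}$. Otherwise $hn^{(d+3)/2}\le1$. Multiplying (7) by this number gives the lower bound $chN^{-1/2}n^{d/2}\ge c'h$. ∎

### A.2 Proof of Lemma 5(b)

The choice $g=f_0$ has no error and has $\mathbb E|\xi|_1\le C$. Its expected cost is at most $Ch$.

For the other term of $\kappa$, let $P_{\le n}$ project onto the harmonics of degree at most $n$. Define $A:\mathbb R^N\to L^2(\tau)$ by $Az=\sum_jz_j\phi_{w_j}$. Let $\Pi$ be the orthogonal projection onto $(\ker P_{\le n}A)^\perp$. It has rank at most $Cn^d$ and is independent of $a$.

Take $g=A\Pi a$, so that $\xi_j=(\Pi a)_j|w_j|$. By Cauchy-Schwarz, $\mathbb E|\xi|_1\le C\sqrt{n^d/N}$. Also $f_0-g=(I-P_{\le n})A(I-\Pi)a$, so

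$$\mathbb E\|f_0-g\|_2^2\le\frac1N\,\mathbb E\|(I-P_{\le n})A\|_{F}^2=\frac DN\sum_{l>n}k_l\alpha_l^2\le\frac C{Nn^3}.$$

With $n=\lceil h^{-2/(d+3)}\rceil$, the expected cost is at most $CN^{-1/2}h^{3/(d+3)}$. Markov's inequality finishes the proof. ∎

### A.3 Adding the Task

Choose a finite ReLU combination $F$ with $R(F)\le\mathcal L_*+\varepsilon/2$, and replace each of its directions by the nearest $u_j$. For $N\ge C_\varepsilon$, with the required probability, this changes $R$ by at most $\varepsilon/2$, by (2).

Add $\gamma$ times the result to the function from Lemma 5(b). For any given $h\in(0,1]$, we obtain $g=\sum_j\xi_j\phi_{u_j}$ with

$$R\Big(\frac{g-f_0}\gamma\Big)\le\mathcal L_*+\varepsilon+\frac{C\kappa(h)}\gamma,\qquad|\xi|_1\le\frac{C\kappa(h)}h+C_\varepsilon\gamma.\tag{8}$$

The full network represents $g$ at the point $\theta^*$ given by $a_j^*=\operatorname{sign}(\xi_j)|\xi_j|^{1/2}$ and $w_j^*=|\xi_j|^{1/2}u_j$. It has $|\theta^*|^2=2|\xi|_1$.

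For the paired initialization of Section 3.3 there is nothing to compress, and (8) holds with $\kappa$ replaced by $0$.

## B Proof of the Loss Floor

Write $\theta_{[j]}=(a_j,w_j)$. The gradient of $f(x;\theta)$ in $\theta_{[j]}$ has norm at most $|\theta_{[j]}|$. Since $|r_i|\le1$, a step moves $\theta_{[j]}$ by at most $h|\theta_{[j]}|$ before weight decay.

### B.1 Proof of Theorem 1(a)

Let $S=\sum_{j:w_j\ne0}|\theta_{[j]}|^2$. A neuron with $w_j=0$ keeps $w_j=0$. Hence, for every batch,

$$M(\theta')\le\tfrac12(1+h)^2S\le2S.\tag{9}$$

Condition on the whole batch except the label $y_1$. Let $\theta^+$ and $\theta^-$ be the results of the step for $y_1=1$ and $y_1=0$, before weight decay. Then $\theta^+-\theta^-=\frac hB\nabla f(x_1;\theta)$. Their midpoint $\bar\theta$ satisfies $|\bar a_j-a_j|\le h|w_j|$ and $|\bar w_j-w_j|\le h|a_j|$.

The odd part of $\phi_w$ is $w\cdot x/2$. Therefore

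$$Q(\theta):=2D\int f(x;\theta)\,(x\cdot x_1)\,d\tau(x)=\sum_ja_j\,(w_j\cdot x_1).$$

Since $Q$ is exactly quadratic, its increment is determined by its gradient at the midpoint:

$$Q(\theta^+)-Q(\theta^-)=\frac hB\sum_{j:\,w_j\cdot x_1>0}\big[(w_j\cdot x_1)(\bar w_j\cdot x_1)+a_j\bar a_j\big]\ge\frac hB\big(|\nabla f(x_1;\theta)|^2-hS\big).$$

We have $|\nabla f(x_1;\theta)|^2\le S$, and

$$\int|\nabla f|^2\,d\tau=\sum_{j:w_j\neq0}\Big(\frac{|w_j|^2}{2D}+\frac{a_j^2}2\Big).\tag{10}$$

Put $c_2=\rho/(4D)$. Then $|\nabla f(x_1;\theta)|^2$ has mean at least $2c_2S$, so it is at least $c_2S$ with probability at least $c_2$. On that event, for $h\le c_2/2$,
$$\|f(\cdot\,;\theta^+)-f(\cdot\,;\theta^-)\|_1\ge\frac{Q(\theta^+)-Q(\theta^-)}{2D}\ge chS .$$

Weight decay divides both functions by $1+\omega\le2$. So at least one of the two possible outcomes is at distance at least $chS/4$ from $f_0$. That outcome has conditional probability at least $\delta$.

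Using (9), we conclude that $\|f(\cdot\,;\theta')-f_0\|_1\ge chM(\theta')$ with probability at least $c_2\delta$. On this event, (2) and Lemma 5(a) give

$$\gamma\mathcal L(\theta')\ge c\big(\|f(\cdot\,;\theta')-f_0\|_1+hM(\theta')\big)\ge c'\kappa(h).\qquad∎$$

### B.2 Proof of Theorem 1(b)

Since $\ell$ is convex and $r=-\ell'(\tilde f)$, every bounded function $g$ satisfies

$$h\,\mathbb E_{x,y}\big[r\,(f(x;\theta)-g(x))\big]\le\eta\Big[R\Big(\frac{g-f_0}\gamma\Big)-\mathcal L(\theta)\Big].\tag{11}$$

Take $g$ and $\theta^*$ from Appendix A.3. During the first $1/(5h)$ steps, neuron $j$ moves by at most $(e^{1/5}-1)\sqrt2\,|w_j^*|\le|w_j^*|/3$. So $|a_j|\le2|w_j|$ throughout, and neurons with $\xi_j=0$ stay at zero.

Linearize $f$ at an iterate $\theta$ and evaluate the linearization at $\theta^*$. With $\Delta=\theta^*-\theta$, the error of neuron $j$ is

$$\Delta a_j\,(\phi_{w_j^*}-\phi_{w_j})+a_j\big(\phi_{w_j^*}-\phi_{w_j}-1_{\{w_j\cdot x>0\}}\,\Delta w_j\cdot x\big).$$

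The first term is at most $|\Delta a_j||\Delta w_j|$ in absolute value. The second is at most $|a_j||\Delta w_j|$, and it vanishes unless $|w_j\cdot x|\le|\Delta w_j|$. This event has probability at most $C|\Delta w_j|/|w_j|$. The total error therefore has $L^1(\mu)$ norm at most $C|\theta-\theta^*|^2$.

Put $\Phi_t=\mathbb E|\theta_t^*-\theta^*|^2$ and $e_t=\mathbb E\mathcal L(\theta_t^*)-\mathcal L_*\ge0$. Expanding the square and using (11) gives

$$\Phi_{t+1}\le(1+Ch)\Phi_t+2\eta(e_0-e_t)+Ch^2|\xi|_1.$$

Divide by $(1+Ch)^{t+1}$, which stays between $1$ and a constant, and sum over $t<T$. Since $\Phi_0=0$, we get
$$\frac1T\sum_{t<T}e_t\le C\Big(e_0+\frac h\gamma|\xi|_1\Big).$$
Now apply (8), with $\varepsilon$ reduced by a constant factor. ∎

## C Proofs of the Hessian Scalings

### C.1 Proof of Theorem 2

The inverse of $\kappa$ on $(0,\infty)$ is $\kappa^{-1}(s)=\max\{s,(s\sqrt N)^{(d+3)/3}\}$. Thus $\eta_{\max}=\gamma\min\{1,\kappa^{-1}(\gamma)\}$. Changing $s$ by a constant factor changes $\kappa^{-1}(s)$ by at most a constant factor. In this proof, $h$ is a free parameter.

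**Upper bound.** Apply (8) with accuracy $\varepsilon/2$ and $h=\min\{1,\kappa^{-1}(c_\varepsilon\gamma)\}$. For small $c_\varepsilon$, we get $\mathcal L(\theta^*)\le\mathcal L_*+\varepsilon$ and $|\xi|_1\le C_\varepsilon\gamma/h$. Hence $\lambda_{\max}(\mathcal G(\theta^*))\le|\theta^*|^2/\gamma^2\le C_\varepsilon/\eta_{\max}$.

**Sharpness controls mass.** Let $\mathcal L(\theta)\le\mathcal L_*+\varepsilon$. By (2), $\|\tilde f\|_1\le C_1:=1/(\delta\rho)$. The set $U=\{|\tilde f|\le2C_1/\alpha_0\}$ therefore has $\tau(U^c)\le\alpha_0/2$. So $\int_U\phi_v\,d\tau\ge\alpha_0/2$ for every unit $v$.

On $U$ we have $\ell''(\tilde f)\ge c$. By Cauchy-Schwarz, $\mathcal G\succeq c\gamma^{-2}zz^\top$, where $z=\int_U\nabla f\,d\tau$. For $w_j\ne0$, the $a_j$-component of $z$ is at least $\alpha_0|w_j|/2$. The component of $z$ along $w_j/|w_j|$ has absolute value at least $\alpha_0|a_j|/2$. Thus
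$$\lambda_{\max}(\mathcal G(\theta))\ge cM(\theta)/\gamma^2 .$$

**Lower bound on mass.** It remains to show that $M(\theta)\ge c_\varepsilon\gamma^2/\eta_{\max}$.

If $\gamma\sqrt N$ is small, choose $h\le1$ so that the lower bound in Lemma 5(a) equals $2C_1\gamma$. Since $\|f-f_0\|_1\le C_1\gamma$, we get $M\ge C_1\gamma/h\ge c\gamma^2/\eta_{\max}$.

If $\gamma\sqrt N$ is large, then $\eta_{\max}=\gamma$. Since $\mathcal L_*+\varepsilon<R(0)$, (2) gives $\|f-f_0\|_1\ge c_\varepsilon\gamma$. Markov's inequality gives $\|f_0\|_1\le CN^{-1/2}$. So $M\ge\|f\|_1\ge c_\varepsilon\gamma/2$. When $f_0=0$, this last argument applies to every $\gamma$. ∎

### C.2 Proof of Theorem 3

Here constants depend only on $q,l,\delta$. By (10), $K(\theta)\ge M(\theta)/\sqrt D$. Equality holds after rescaling each neuron so that $|w_j|=\sqrt D\,|a_j|$, which changes neither $f$ nor $M$. By the law of large numbers, $K(\theta_0)\to1$ and $M(\theta_0)/\sqrt D\to\sqrt{2/\pi}$.

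It therefore suffices to show that $\mathcal L(\theta)\le\log2$ implies $M(\theta)\ge(1-o(1))M(\theta_0)$. We may assume $M(\theta)\le M(\theta_0)$.

**A dual certificate.** Let $G_l$ be the Gegenbauer polynomial of degree $l$ with $G_l(1)=1$. Laplace's formula reads $G_l(t)=\mathbb E(t+i\sqrt{1-t^2}\,\zeta)^l$, where $\zeta$ is a coordinate of a uniform point of $S^{D-2}$. It gives $|G_l(t)|\le(|t|+CD^{-1/2})^l$.

With probability tending to one, $|u_i\cdot u_j|\le C\sqrt{\log D/D}$ for all $i\ne j$. Because $l>4q$, the Gram matrix of the tensors $u_j^{\otimes l/2}$ then has norm $1+o(1)$. Thus $\sum_j(u_j\cdot v)^l\le1+o(1)$ for all unit $v$. Minkowski's inequality yields

$$\sup_{|v|=1}\sum_j|G_l(u_j\cdot v)|\le\big(1+o(1)+CN^{1/l}D^{-1/2}\big)^l=1+o(1).\tag{12}$$

Let $s_j$ be the sign of the initial $a_j$, and define $\Psi(x)=\alpha_l^{-1}\sum_js_jG_l(u_j\cdot x)$. By (5) and (12), we have $|\langle\Psi,\phi_v\rangle|\le1+o(1)$ for all unit $v$, and $\langle\Psi,\phi_{u_j}\rangle=s_j+o(1)$ uniformly in $j$. Therefore

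$$(1+o(1))M(\theta)\ge(1-o(1))M(\theta_0)-|\langle\Psi,f-f_0\rangle|.\tag{13}$$

**The error term.** As $D\to\infty$, $\sqrt{Dk_l}\,\alpha_l$ converges to the $l$-th normalized Hermite coefficient of ReLU, which is nonzero for even $l$. The addition formula and (12) then give $\|\Psi\|_2^2\le2N/(k_l\alpha_l^2)\le CND$.

A harmonic of degree $l$ satisfies $\|\Psi\|_s\le(s-1)^{l/2}\|\Psi\|_2$ for $s\ge2$ (Beckner, 1992). Also $\|f-f_0\|_\infty\le2M(\theta_0)$ and, by (2), $\|f-f_0\|_1\le e_*:=\delta^{-1}N^{-1/2}(\log D)^{-l}$. Hölder's inequality with $s=\log D$ gives

$$|\langle\Psi,f-f_0\rangle|\le\|\Psi\|_s\,e_*\Big(\frac{2M(\theta_0)}{e_*}\Big)^{1/s}\le C\sqrt D\,(\log D)^{-l/2}.$$

This is $o(M(\theta_0))$, so (13) finishes the proof. ∎

### C.3 Proof of Proposition 4

Let $z_i$ be the activations of layer $i$, with $z_0=x$. Let $g_i$ be the gradient of $f$ in the preactivations of layer $i$, with $g_L=1$. By homogeneity, $f=g_i\cdot z_i$ for $1\le i<L$. By AM-GM,

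$$|\nabla f|^2=\sum_{i=1}^L|g_i|^2|z_{i-1}|^2\ge L\Big(\prod_{i=1}^{L-1}|g_i|^2|z_i|^2\Big)^{1/L}\ge L|f|^{2-2/L}.$$

Since $\mathcal L(\theta)\ge\delta\,\mathbb E_\mu|\tilde f|$, we have $|\tilde f|\le4/\delta$ with probability at least $3/4$. So with probability at least $1/4$, both this and $|f_0|\ge m$ hold. On that set, $|f|\ge m/2$ and $\ell''(\tilde f)\ge c$. Integrating gives the claim. ∎

## D Proofs of the Landing Results

### D.1 Proof of Theorem 6

**Lower bound.** Repeat Appendix B.1 with
$$S=\sum_j(a_j^2+b_j^2),\qquad M=\sum_j|a_jb_j|,\qquad Q=\sum_ja_jb_j=\alpha_0^{-1}\int f\,d\tau .$$
Flipping $y_1$ changes $Q$ by

$$\frac hB\sum_j\phi_{u_j}(x_1)(a_j\bar a_j+b_j\bar b_j)\ge\frac{h(1-h)}B\sum_j\phi_{u_j}(x_1)(a_j^2+b_j^2).$$

The last sum is at most $S$ and has mean at least $\rho\alpha_0S$. The rest of the argument is unchanged and gives $\mathbb E\mathcal L(\theta_t)\ge c\mathcal E$ for $t\ge1$. The loss is also always at least the binary entropy of $\delta$.

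**Upper bound.** We use the entropy potential of exponentiated gradient methods (Kivinen & Warmuth, 1997), which Amid & Warmuth (2020) adapted to squared parameters.

Put $m_j^\pm=(a_j\pm b_j)^2/4$, so that $a_jb_j=m_j^+-m_j^-$. Almost surely, all $m_j^\pm$ are positive at initialization. A step multiplies $m_j^\pm$ by $(1\pm z_j)^2/(1+h^2)$, where
$$z_j=\frac hB\sum_ir_i\,\phi_{u_j}(x_i),\qquad|z_j|\le h\le\tfrac12 .$$

Take $g$ and $\xi$ from (8). Let $\xi_j^\pm$ be the positive and negative parts of $\xi_j$, and define

$$\Phi=\sum_{j,\pm}\big[(1+h^2)\,m_j^\pm-\xi_j^\pm\log m_j^\pm\big].$$

This potential is finite at initialization and bounded below. In one step, $(1+h^2)m_j^\pm$ increases by at most $\pm2z_jm_j^\pm$. Since $-\log(1+z)\le-z+z^2$ for $|z|\le\frac12$, the term $-\log m_j^\pm$ increases by at most $\mp2z_j+3h^2$. Hence

$$\Phi'-\Phi\le\frac{2h}B\sum_ir_i\big(f(x_i)-g(x_i)\big)+3h^2|\xi|_1.$$

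Take expectations, apply (11), sum over $t<T$, and divide by $2\eta T$. This gives

$$\limsup_{T\to\infty}\bar{\mathcal L}_T\le R\Big(\frac{g-f_0}\gamma\Big)+\frac{3h}{2\gamma}|\xi|_1.$$

The claim follows from (8). ∎

### D.2 Proof of Proposition 7

We have $\theta\cdot\nabla f=2f$ and $|\nabla f|\le|\theta|$. With $\omega=h^2$, these give

$$|\theta'|^2\le|\theta|^2+\frac{4h}{(1+h^2)B}\sum_ir_if(x_i;\theta).$$

Apply (11) with $g=0$ and sum over $t<T$ to obtain
$$\bar{\mathcal L}_T\le R(-f_0/\gamma)+\frac{|\theta_0|^2}{2\eta T}.$$
By (2), $R(-f_0/\gamma)\le\log2+\|f_0\|_1/(\rho\gamma)$. Finally, $\mathbb E\|f_0\|_2^2=1/(2N)$, so $\|f_0\|_1\le CN^{-1/2}$ with probability at least $1-\nu$. ∎
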